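\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\dom}{\textup{dom}}
\newcommand{\ran}{\textup{ran}}
\newcommand{\rk}{\textup{rk}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gb}[1]{\lfloor #1\rfloor}

\begin{document}

\title[A short proof for rook monoid spectral analysis]{A short proof that rook monoid spectral analysis reduces to symmetric group spectral analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Malandro proved that, under the groupoid basis association, rook monoid spectral analysis of partially ranked data yields the same statistics as symmetric group spectral analysis performed separately for each domain and range. We give a short proof from a single cancellation in an alternating sum. The proof uses no product rule for the groupoid basis, no isomorphism with matrix algebras, and no prior knowledge of the representations of the rook monoid. An appendix adapts it to all finite inverse semigroups.
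\end{abstract}

\maketitle

\section{Introduction}

Spectral analysis summarizes a dataset by splitting it into components singled out by symmetry. For complete rankings of $n$ candidates, the method of P.~Diaconis \cite{Diaconis} projects the data onto the isotypic subspaces of $\C S_n$ and pairs the projections with indicators of simple events, such as ``candidate $i$ is in position $j$.'' M.~Malandro \cite{Malandro} carried the method over to the rook monoid $R_n$, which consists of all partial rankings. His main theorem \cite[Theorem 4.4]{Malandro} identifies the outcome when the data are encoded in the groupoid basis of $\C R_n$: one obtains the same numbers by sorting the ballots by domain and range and applying Diaconis's method to each pile.

The proof in \cite{Malandro} has five stages. The first three are taken from B.~Steinberg \cite{Steinberg2}, whose work extends that of Munn \cite{Munn} and Solomon \cite{Solomon}. They are the product rule for the groupoid basis, an explicit algebra isomorphism
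\begin{equation}\label{EqIso}
\C R_n\cong\bigoplus_{k=0}^n M_{\binom nk}(\C S_k),
\end{equation}
and the resulting list of irreducible representations. The fourth stage computes a Fourier basis \cite[Theorem C.1]{Malandro}, and the fifth uses it to find the isotypic projections \cite[Theorem C.2]{Malandro}. The later stages can be shortened by using Steinberg's central idempotents \cite{Steinberg1}, the block formula for the Fourier transform in \cite[Section 2.4]{Inversion}, or the description of the ideals of a matrix ring. All of these routes still need the product rule and (\ref{EqIso}). The more recent elementary account of the representations of $R_n$ in \cite{DBT} also passes through the decomposition of a groupoid algebra.

Our contribution is a proof that needs none of the five stages. To recognize the isotypic subspaces it suffices to recognize minimal two-sided ideals, and for that we only have to multiply by individual partial rankings. Such a multiplication either relabels a groupoid basis element or makes its terms cancel in pairs (Lemma \ref{LemCancel}). This one observation shows both that the expected subspaces are ideals and that they are minimal. The only result we import is the classical isotypic decomposition of $\C S_k$. The semisimplicity of $\C R_n$ comes out of the argument.

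The simplification lies in the route, and its ingredients have precedents. The description of the ideals also follows from (\ref{EqIso}). Lemma \ref{LemCancel} is a two-sided form of \cite[Proposition 4.3]{Steinberg2}, which is deduced there from the product rule. Flath, Halverson, and Herbig \cite{FHH} use this kind of cancellation to decompose the planar rook algebra, where all the groups are trivial. Our way of isolating one pile of ballots is borrowed from the textbook proof that a matrix algebra is simple.

Sections \ref{SecRankings} and \ref{SecReps} fix notation and recall the group case. Section \ref{SecRook} defines the statistics, proves the theorem (Sections \ref{SecCancel} and \ref{SecMain}), and records an example and two consequences. Section \ref{SecConclusion} comments on the scope of the argument. Appendix \ref{AppGeneral}, on which the rest of the paper does not depend, treats arbitrary finite inverse semigroups.

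\section{Partial rankings}\label{SecRankings}

Fix $n\geq0$ and write $[k]=\{1,\ldots,k\}$.

\begin{defn}
The {\em rook monoid} $R_n$ consists of the bijections $\sigma:\dom(\sigma)\to\ran(\sigma)$ between subsets of $[n]$, composed from right to left as partial functions. Its elements are called {\em partial rankings}.
\end{defn}

We regard $\sigma$ as its set of arrows $i\mapsto\sigma(i)$. The {\em rank} $\rk(\sigma)$ is the number of arrows, $\sigma^{-1}$ is obtained by reversing them, and $\tau\subseteq\sigma$ means that $\tau$ is a restriction of $\sigma$. For $0\leq k\leq n$, the elements with domain and range $[k]$ form the group $S_k$, whose identity we denote by $e_k$.

\begin{defn}
A {\em $k$-list} is an element of $R_n$ with domain $[k]$. For a $k$-subset $D\subseteq[n]$, let $p_D$ be the increasing $k$-list with range $D$.
\end{defn}

The $k$-lists are the elements $p_Dg$ with $|D|=k$ and $g\in S_k$. Likewise, if $|D|=|R|=k$, then $g\mapsto p_Rgp_D^{-1}$ is a bijection from $S_k$ onto the partial rankings with domain $D$ and range $R$.

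\section{Representations and spectral analysis}\label{SecReps}

Let $A$ be a finite-dimensional complex algebra with identity. An {\em isotypic subspace} of $A$ is the sum of all minimal left ideals in one isomorphism class of left $A$-modules. The unqualified word {\em ideal} means two-sided ideal, and minimal ideals are nonzero. The following fact is standard, and we include its proof for completeness.

\begin{lem}\label{LemStandard}
If $A=I_1\oplus\cdots\oplus I_m$ with each $I_i$ a minimal ideal, then the $I_i$ are the isotypic subspaces of $A$.
\end{lem}

\begin{proof}
Choose a minimal left ideal $L_i\subseteq I_i$. By minimality $I_i=\sum_{x\in A}L_ix$, and each $L_ix$ is zero or isomorphic to $L_i$. For $j\neq i$ we have $I_jL_i\subseteq I_j\cap I_i=0$, so $I_iL_i=AL_i\neq0$. Hence the $L_i$ are pairwise non-isomorphic.
\end{proof}

\begin{ex}[Symmetric group spectral analysis]\label{ExGroup}
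The irreducible representations $\rho_\lambda$ of $S_k$ are indexed by the partitions $\lambda\vdash k$, and
\[
\C S_k=\bigoplus_{\lambda\vdash k}W^\lambda,
\]
where the isotypic subspace $W^\lambda$ of type $\rho_\lambda$ is a minimal ideal. The $W^\lambda$ are mutually orthogonal when $S_k$ is declared orthonormal \cite{JK,Serre}. Write $u^\lambda$ for the component of $u\in\C S_k$ in $W^\lambda$, and identify a function $E$ on $S_k$ with $\sum_gE(g)g$.

The {\em symmetric group spectral analysis} of $u$ consists of the numbers $\ip{u^\lambda,E}$, where $E$ runs over the {\em interpretable functions} paired with $\lambda$ \cite{Diaconis}. These are the constant function $1$ for $\lambda=(k)$, the indicators $\delta_{i\mapsto j}$ of the events $g(i)=j$ for $\lambda=(k-1,1)$, the indicators of the events $g(\{i_1,i_2\})=\{j_1,j_2\}$ for $\lambda=(k-2,2)$, and so on. The exact list is immaterial here, because Theorem \ref{ThmMain} holds for every $E$.
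\end{ex}

\section{Rook monoid spectral analysis}\label{SecRook}

\subsection{Preliminaries}\label{SecPrelim}

For $\sigma\in R_n$ put
\begin{equation}\label{EqBasis}
\gb\sigma=\sum_{\tau\subseteq\sigma}(-1)^{\rk(\sigma)-\rk(\tau)}\,\tau\in\C R_n.
\end{equation}
Since $\gb\sigma$ is $\sigma$ plus terms of lower rank, these elements form a basis, the {\em groupoid basis}. We declare it orthonormal and extend $\sigma\mapsto\gb\sigma$ linearly. The {\em groupoid basis association} identifies $f:R_n\to\C$ with $\sum_\sigma f(\sigma)\gb\sigma$. Sorting the terms by domain and range gives the unique expression
\begin{equation}\label{EqSort}
f=\sum_{|D|=|R|}\gb{p_R\,f^{D,R}\,p_D^{-1}},
\qquad
f^{D,R}=\sum_{g\in S_{|D|}}f(p_Rgp_D^{-1})\,g\in\C S_{|D|}.
\end{equation}
Thus $f^{D,R}$ is the pile of ballots with domain $D$ and range $R$, renumbered in increasing order as in \cite[Section 4.1]{Malandro}.

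In the other direction, for $E\in\C S_k$ and $|D|=|R|=k$, set $E_{D,R}=\gb{p_REp_D^{-1}}$. As $E$ runs over the interpretable functions on $S_k$, these are exactly the rank-$k$ interpretable functions of \cite[Section 4.3]{Malandro}. For instance, $(\delta_{i\mapsto j})_{D,R}$ is the indicator of the partial rankings with domain $D$ and range $R$ that send $p_D(i)$ to $p_R(j)$.

An isotypic subspace $V$ of $\C R_n$ has {\em label} $\lambda\vdash k$ if $k$ is the least integer with $e_kV\neq0$ and the $S_k$-module $e_kV$ is a sum of copies of $\rho_\lambda$. This is the labeling used in \cite{Malandro}; see Remark \ref{RemLabels}. Our proof will show that $\C R_n$ is the direct sum of its isotypic subspaces and that there is exactly one, $V^\lambda$, for each $\lambda\vdash k$ with $0\leq k\leq n$. Write $f^\lambda$ for the component of $f$ in $V^\lambda$.

\begin{defn}
The {\em rook monoid spectral analysis of $f$ under the groupoid basis association} consists of the numbers $\ip{f^\lambda,E_{D,R}}$, where $0\leq k\leq n$, $\lambda\vdash k$, $|D|=|R|=k$, and $E$ is an interpretable function on $S_k$ paired with $\lambda$.
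\end{defn}

\subsection{Cancellation in the groupoid basis}\label{SecCancel}

\begin{lem}\label{LemCancel}
For $s,\sigma,t\in R_n$,
\[
s\gb\sigma t=\begin{cases}
\gb{s\sigma t}&\textup{if }\rk(s\sigma t)=\rk(\sigma),\\
0&\textup{otherwise.}
\end{cases}
\]
\end{lem}

\begin{proof}
Apply $\tau\mapsto s\tau t$ to each term of (\ref{EqBasis}). This map acts arrow by arrow: it replaces $i\mapsto j$ by $t^{-1}(i)\mapsto s(j)$ if both ends are defined, and erases it otherwise. If no arrow of $\sigma$ is erased, the subsets of $\sigma$ go bijectively to the subsets of $s\sigma t$ and keep their ranks, so we get $\gb{s\sigma t}$. If an arrow $\alpha\in\sigma$ is erased, then the terms for $\tau$ and $\tau\cup\{\alpha\}$ cancel for each $\tau\subseteq\sigma\setminus\{\alpha\}$.
\end{proof}

\subsection{Spectral analysis under the groupoid basis association}\label{SecMain}

\begin{thm}[Malandro]\label{ThmMain}
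View $f:R_n\to\C$ in $\C R_n$ under the groupoid basis association. For $0\leq k\leq n$ and $\lambda\vdash k$,
\begin{equation}\label{EqProj}
f^\lambda=\sum_{|D|=|R|=k}\gb{p_R\,(f^{D,R})^\lambda\,p_D^{-1}}.
\end{equation}
Hence, with the groupoid basis orthonormal, for all $k$-subsets $D,R\subseteq[n]$ and all $E\in\C S_k$,
\begin{equation}\label{EqStats}
\ip{f^\lambda,E_{D,R}}=\ip{(f^{D,R})^\lambda,E}.
\end{equation}
In particular, the rook monoid spectral analysis of $f$ and the symmetric group spectral analyses of all the $f^{D,R}$ produce the same statistics.
\end{thm}

\begin{proof}
For $\lambda\vdash k$ put
\[
I^\lambda=\bigoplus_{|D|=|R|=k}\gb{p_RW^\lambda p_D^{-1}}.
\]
By (\ref{EqSort}), $\C R_n$ is the direct sum of these nonzero subspaces, and the component of $f$ in $I^\lambda$ is the right side of (\ref{EqProj}). Also (\ref{EqProj}) gives (\ref{EqStats}), because the elements $\gb{p_Rgp_D^{-1}}$ are orthonormal. So by Lemma \ref{LemStandard} it suffices to show that $I^\lambda$ is a minimal ideal with label $\lambda$.

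Since $W^\lambda$ is an ideal of $\C S_k$, the space $I^\lambda$ is the span of the elements $\gb{awb^{-1}}$ with $a,b$ arbitrary $k$-lists and $w\in W^\lambda$. For $s,t\in R_n$, Lemma \ref{LemCancel} gives
\begin{equation}\label{EqAction}
s\gb{awb^{-1}}t=\begin{cases}
\gb{(sa)\,w\,(t^{-1}b)^{-1}}&\textup{if $sa$ and $t^{-1}b$ are $k$-lists},\\
0&\textup{otherwise.}
\end{cases}
\end{equation}
Thus $I^\lambda$ is an ideal.

Let $0\neq h\in I^\lambda$ and choose $D,R$ with $h^{D,R}\neq0$. For $k$-lists $a,b$, apply (\ref{EqAction}) with $s=ap_R^{-1}$ and $t=p_Db^{-1}$. As $\dom(s)=R$ and $\dom(t^{-1})=D$, only the $(D,R)$ summand of $h$ survives:
\[
sht=\gb{a\,h^{D,R}\,b^{-1}}.
\]
These elements span $I^\lambda$ as $a$ and $b$ vary, because $k$-lists are closed under right multiplication by $S_k$, and $S_k\,h^{D,R}\,S_k$ spans the minimal ideal $W^\lambda$. Thus $I^\lambda$ is minimal.

Finally, (\ref{EqAction}) shows that $e_jI^\lambda=0$ for $j<k$, and that $e_kI^\lambda=\bigoplus_D\gb{W^\lambda p_D^{-1}}$ is a sum of copies of the $S_k$-module $W^\lambda$. So the label is $\lambda$.
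\end{proof}

\begin{rem}\label{RemLabels}
In \cite[Appendix B]{Malandro}, the partition $\lambda\vdash k$ names the irreducible representation that sends $f$ to the block matrix $\bigl(\rho_\lambda(f^{D,R})\bigr)_{R,D}$ indexed by $k$-subsets. This map vanishes on $I^\mu$ for every $\mu\neq\lambda$, so its isotypic subspace is $I^\lambda$. The two labelings therefore agree.
\end{rem}

Since distinct pairs $(D,R)$ involve disjoint sets of basis vectors and the $W^\lambda$ are mutually orthogonal, we also recover a result of Malandro and Rockmore \cite{MR}.

\begin{cor}\label{CorOrth}
When the groupoid basis is declared orthonormal, the isotypic subspaces of $\C R_n$ are mutually orthogonal.
\end{cor}

\subsection{An example}

Take $n=5$, $D=\{1,4,5\}$, and $R=\{1,2,3\}$ in the election data of \cite[Section 4.5]{Malandro}. The function $f^{D,R}$ has values $44,62,90$ on the even permutations $123,231,312$, and values $35,46,75$ on the odd permutations $132,213,321$. Projection onto $W^{(2,1)}$ subtracts the mean of each parity class, namely $196/3$ and $52$. By (\ref{EqStats}), the first-order statistic for candidate $1$ in position $3$ is
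\[
\ip{f^{(2,1)},(\delta_{1\mapsto3})_{D,R}}=\Bigl(90-\frac{196}{3}\Bigr)+(75-52)=\frac{143}{3},
\]
in agreement with the value $47.67$ reported there.

\subsection{Spectral analysis under the semigroup basis association}

One may instead encode $f$ as $\sum_tf(t)t$, keeping the same inner product and interpretable functions. Inclusion--exclusion turns (\ref{EqBasis}) into $t=\sum_{\sigma\subseteq t}\gb\sigma$, so the coefficient of $\gb\sigma$ in this element is $F(\sigma)=\sum_{t\supseteq\sigma}f(t)$. Theorem \ref{ThmMain} then gives the following form of \cite[Theorem 4.6]{Malandro}.

\begin{cor}
Under the semigroup basis association, the statistics of $f$ are those of the symmetric group spectral analyses of the functions $F^{D,R}$.
\end{cor}

\section{Concluding remarks}\label{SecConclusion}

The proof of Theorem \ref{ThmMain} never multiplies two groupoid basis elements and never evaluates a representation. It also uses nothing about $\C S_k$ beyond its decomposition into minimal ideals. For this reason it carries over to every finite inverse semigroup once (\ref{EqAction}) is available, as the appendix shows. The argument does not address the question raised in \cite{Malandro} of what spectral analysis should mean when the semigroup algebra is not semisimple.

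\appendix

\section{Isotypic subspaces for finite inverse semigroups}\label{AppGeneral}

Let $S$ be a finite inverse semigroup. We use the following basic facts \cite{Lawson}. Idempotents commute. The relation $\tau\leq\sigma$, defined by $\tau=\sigma c$ for some idempotent $c$ (equivalently, $\tau=c\sigma$ for some idempotent $c$), is a partial order preserved by multiplication and inversion. The groupoid basis of $\C S$ is determined by $\sigma=\sum_{\tau\leq\sigma}\gb\tau$.

The role of Lemma \ref{LemCancel} is played by \cite[Proposition 4.3]{Steinberg2}, which again can be proved without the product rule.

\begin{lem}\label{LemGeneral}
For $s,\sigma,t\in S$, the product $s\gb\sigma$ is $\gb{s\sigma}$ if $s^{-1}s\sigma=\sigma$, and is $0$ otherwise. Likewise $\gb\sigma t$ is $\gb{\sigma t}$ if $\sigma tt^{-1}=\sigma$, and is $0$ otherwise.
\end{lem}

\begin{proof}
Let $L$ be the linear map defined on the groupoid basis by the first rule. The elements $\tau\leq\sigma$ with $s^{-1}s\tau=\tau$ are exactly the $\tau\leq s^{-1}s\sigma$. The map $\tau\mapsto s\tau$ sends them bijectively onto the $\upsilon\leq s\sigma$, with inverse $\upsilon\mapsto s^{-1}\upsilon$. Hence $L(\sigma)=\sum_{\upsilon\leq s\sigma}\gb\upsilon=s\sigma$ for all $\sigma$, so $L$ is left multiplication by $s$. The second rule is symmetric.
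\end{proof}

In particular, $c\mapsto\sigma c$ is a bijection from the elements below $\sigma^{-1}\sigma$, all of which are idempotent, onto those below $\sigma$. The same holds for $c\mapsto c\sigma$ and the elements below $\sigma\sigma^{-1}$. By the lemma, the sum of $\gb c$ over all idempotents $c$ is therefore an identity of $\C S$.

Call idempotents $d,r$ {\em equivalent} if $d=\sigma^{-1}\sigma$ and $r=\sigma\sigma^{-1}$ for some $\sigma$. By the bijections just described, equivalent idempotents have equally many elements below them. So they are comparable only when equal.

Choose one idempotent $e$ from each equivalence class, and let $G_e$ be the group $\{g:g^{-1}g=gg^{-1}=e\}$. Call $a\in S$ an {\em $e$-list} if $a^{-1}a=e$. For each $d$ equivalent to $e$, choose an $e$-list $p_d$ with $p_dp_d^{-1}=d$. The $e$-lists are the elements $p_dg$ with $g\in G_e$. Each $\sigma\in S$ is uniquely of the form $p_rgp_d^{-1}$ with $d,r$ equivalent to a chosen $e$ and $g\in G_e$, namely with $d=\sigma^{-1}\sigma$, $r=\sigma\sigma^{-1}$, and $g=p_r^{-1}\sigma p_d$. Thus each $f\in\C S$ is uniquely $\sum_{d,r}\gb{p_rf^{d,r}p_d^{-1}}$, summed over equivalent pairs, with $f^{d,r}$ in the corresponding $\C G_e$.

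We can now recover \cite[Theorems C.2 and C.3]{Malandro}.

\begin{thm}
For a finite inverse semigroup $S$, the isotypic subspaces of $\C S$ are the spaces
\[
I^W=\bigoplus_{d,r\textup{ equivalent to }e}\gb{p_rWp_d^{-1}},
\]
where $e$ is a chosen idempotent and $W$ is an isotypic subspace of $\C G_e$. The component of $f$ in $I^W$ is obtained by projecting $f^{d,r}$ onto $W$ for $d,r$ equivalent to $e$ and discarding the other summands. The $I^W$ are mutually orthogonal when the groupoid basis is declared orthonormal.
\end{thm}

\begin{proof}
For an $e$-list $a$ we have $s^{-1}sa=a\,(sa)^{-1}(sa)$, since idempotents commute. So $sa$ is an $e$-list if and only if $s^{-1}sa=a$. For $\sigma=agb^{-1}$, with $b$ an $e$-list and $g\in G_e$, this is in turn equivalent to $s^{-1}s\sigma=\sigma$, because $a=\sigma bg^{-1}$. The same reasoning applies on the right, so Lemma \ref{LemGeneral} gives (\ref{EqAction}) with $e$-lists in place of $k$-lists. Hence $I^W$ is an ideal.

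Let $h\in I^W$ with $h^{d,r}\neq0$, and put $s=ap_r^{-1}$ and $t=p_db^{-1}$ for $e$-lists $a,b$. Then $s^{-1}s=r$. For $r'$ equivalent to $e$, the element $sp_{r'}$ is therefore an $e$-list exactly when $r'\leq r$, that is, when $r'=r$. The same holds for $t^{-1}$ and $d$, so $sht=\gb{ah^{d,r}b^{-1}}$. These elements span $I^W$ because $W$ is a minimal ideal of $\C G_e$. Thus $\C S$ is the direct sum of the minimal ideals $I^W$, and Lemma \ref{LemStandard} applies. The description of the components is immediate, and orthogonality follows as in Corollary \ref{CorOrth}.
\end{proof}

\end{document}
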